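\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gN}{\mathcal{N}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sign}{sign}

\title{The Price of Forgetting the Tensor Structure:\\
Limits of Matrix Methods under the Nested Matrix-Tensor Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the nested matrix-tensor model of multi-view clustering, tensor methods find the classes of $n$ individuals at a constant signal-to-noise ratio $\beta_T$, whereas the SVD of the unfolding needs $\beta_T$ of order $n^{1/4}$ \citep{lebeau2024}. We determine how far this can be improved by any matrix method, that is, any method which ignores the order of the columns of the unfolding. With unlimited time, the threshold is an explicit constant times $\sqrt{\log n}$. Below it no matrix method beats a random guess, and above it one does as well as PCA on the data without observation noise. In polynomial time, this accuracy is reached as soon as $\beta_T\geqslant\varepsilon n^{1/4}$, for every fixed $\varepsilon>0$. For low-degree polynomials, however, the exponent $1/4$ cannot be lowered. Predicting one label requires degree at least of order $n/\beta_T^4$, even when all other labels are revealed, and the exponent of our running time matches this up to logarithms. Both lower bounds also hold for every method built on per-view kernels or similarity graphs.
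\end{abstract}

\section{Introduction}

Multi-view data form an array with three modes: features, individuals and views. Most clustering procedures expect a matrix, so the array is often flattened before it is analysed. It is natural to ask how much is lost in doing so.

The \textit{nested matrix-tensor model} of \citet{seddik2023} gives a setting in which this loss can be measured. One observes $m$ noisy views of $n$ points in dimension $p$,
\begin{equation}\label{eq:nested}
\mathsf{X}=(\mu\bar y^\top+Z)\otimes h+\mathsf{W}\ \in\R^{p\times n\times m},
\end{equation}
where $\pm\mu$ are the class centers, $y=\sqrt n\,\bar y\in\{\pm1\}^n$ holds the labels and $h$ weights the views. The Gaussian matrix $Z$ is the dispersion of the individuals, shared by all views, and $\mathsf W$ is Gaussian observation noise. The three dimensions are comparable and $\beta_T=\|h\|$. \citet{lebeau2024} computed the accuracy of the dominant singular vector of the $n\times pm$ unfolding of $\mathsf X$. It has a phase transition at $\beta_T=\Theta(n^{1/4})$, while a best rank-one approximation of $\mathsf X$, or a weighted mean of the views, works at $\beta_T=\Theta(1)$.

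Those authors point out that they compare particular estimators, and leave aside the gap between matrix and tensor methods in general. Is the factor $n^{1/4}$ due to the unfolding, or to the SVD? Unfolding is a bijection, so the question only makes sense once we say what is forgotten. We take it to be the order of the columns. PCA, $k$-means, kernel methods and other generic procedures for data matrices are not told which columns measure the same feature. We call any such procedure a \textit{matrix method}. Our contributions are the following.
\begin{itemize}
\item We prove that no matrix method beats a random guess when $\beta_T^2$ is below an explicit multiple of $\log n$ (Theorem~\ref{thm:stat}). The constant is sharp.
\item We prove that matrix methods given by polynomials of degree at most $c\,n/\beta_T^4$ fail when $\beta_T=o(n^{1/4})$, even in the supervised problem (Theorem~\ref{thm:ld}). The bound has no logarithmic loss.
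\item We construct a matrix method that works down to the statistical threshold, in time $\exp(O((1+n/\beta_T^4)\log^2n))$ (Theorem~\ref{thm:alg}). It takes polynomial time when $\beta_T\geqslant\varepsilon n^{1/4}$, so it crosses the phase transition of the SVD by any constant factor.
\end{itemize}
These statements are for views of equal strength; Section~\ref{sec:main} also treats general $h$. The method succeeds because each row of the nuisance $Z$ leaves the same faint trace in every view. These traces allow the tensor to be rebuilt from the unordered columns, although finding them is expensive.

\paragraph{Related work.}
The $n^{1/4}$ scale for unfoldings goes back to \citet{montanari2014} and \citet{benarous2023}. Once its features are shuffled, \eqref{eq:nested} is a spiked version of the \textit{multiple feature matching} model of \citet{even2025b}, which is the closest work to ours. They estimate the permutations. In our regime, they locate the statistical threshold for that task at $\beta_T^2\asymp\log n$ up to constants, and they rule out degree $D$ when $D^{40}\beta_T^4/n$ is small. Sharp matching thresholds are known for two views \citep{dai2020,wee2026} and for up to $n^{o(1)}$ views \citep{wang2026}. Here there are $\Theta(n)$ views and the permutations are only a nuisance. Hardness of matching does not give hardness of clustering, as the SVD itself shows: it finds the labels without matching anything.

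\citet{even2025a} showed for biclustering, up to logarithms, that column groups help low-degree polynomials to cluster the rows only if the columns can themselves be clustered efficiently. Theorem~\ref{thm:ld} is in this spirit, but their model has no shared dispersion $Z$. Our proof uses the Hermite argument of \citet{schramm2022} and, as in \citet{even2025a}, conditions on the latent assignment. We bound the resulting cumulants through the polymer expansion of the Potts model used by \citet{sokal2001}. Cluster expansions were earlier applied to joint cumulants by \citet{dousse2019}, among others. Our algorithm enumerates seeds, an idea of \citet{alon1998} for planted cliques. Similar tradeoffs between time and signal are known for tensor PCA \citep{wein2019,li2025} and sparse PCA \citep{ding2024}.

\paragraph{Proofs.} The appendices contain complete proofs. None of the results relies on simulations.

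\section{Matrix Methods and Probabilistic Tools}

\subsection{General Notations}

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. The standard Gaussian law in any dimension is $\sN$, and $\Phi$ is its distribution function on $\R$. Relative entropy and mutual information are $\KL$ and $I$. Throughout, $(p,n,m)/(p+n+m)\to(c_1,c_2,c_3)\in(0,1)^3$ and $n$ is large enough. Positive constants $c,C$ may change from line to line. They depend only on these limits and on the fixed parameters $\beta_M$ and $\varepsilon$ introduced below.

\subsection{Unfoldings and Matrix Methods}

Let $X_1,\dots,X_m\in\R^{p\times n}$ be the views. A \textit{feature} is a row of a view. The $N=pm$ features are the columns of the unfolding $X^{(2)}\in\R^{n\times N}$, and $k(a)$ denotes the view of feature $a$.

\begin{definition}
A possibly randomized estimator is a \textit{matrix method} if the law of its output does not change when the columns of $X^{(2)}$ are permuted. It is \textit{alignment-free} if this holds for the permutations that keep each feature in its view.
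\end{definition}

The second class contains the first. It also contains every procedure that computes distances or inner products between individuals within each view and then combines them in any way, as graph-based and multiple-kernel methods do. Our lower bounds hold for the larger class, and our algorithm belongs to the smaller one.

\subsection{Probabilistic Tools}\label{sec:tools}

We use two standard facts \citep{vershynin2018}. First, an $a\times b$ standard Gaussian matrix $G$ satisfies $\|G^\top G-aI\|\leqslant C(\sqrt{ab}+b)$ with probability at least $1-2e^{-b}$. Second, if $x_1,\dots,x_p$ are i.i.d.\ $\gN(0,\Sigma)$ in dimension $\Theta(n)$ and $\|\Sigma\|=O(1)$, then with probability at least $1-n^{-10}$,
\begin{equation}\label{eq:orth}
\max_{i,j}\big|\langle x_i,x_j\rangle-\one_{i=j}\Tr\Sigma\big|\leqslant C\sqrt{n\log n}.
\end{equation}
We also need three published results.

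\begin{lemma}[\citet{talagrand1996}]\label{lem:T}
If $\psi$ is $\ell$-Lipschitz and $\nu$ is a probability measure, then $|\int\psi\,d\nu-\int\psi\,d\sN|\leqslant\ell\sqrt{2\KL(\nu\|\sN)}$.
\end{lemma}

Let $V$ be a finite set with $|V|\geqslant2$. A \textit{polymer} is a subset of $V$ with at least two elements. A \textit{cluster} is a nonempty set of polymers whose intersection graph is connected. For complex weights $w(B)$, put $\Xi=\sum_{\mathcal F}\prod_{B\in\mathcal F}w(B)$, where $\mathcal F$ ranges over the families of pairwise disjoint polymers.

\begin{lemma}[\citet{kotecky1986}]\label{lem:KP}
Let $\bar w,\phi\geqslant0$ satisfy $\sum_{B\ni a}\bar w(B)e^{|B|+\phi(B)}\leqslant1$ for every $a\in V$. For weights with $|w|\leqslant\bar w$, we have $\Xi\neq0$ and $\log\Xi=\sum_{\mathcal C}\Psi(\mathcal C)$, a sum over clusters. Each $\Psi(\mathcal C)$ is an analytic function of $(w(B))_{B\in\mathcal C}$, and
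\[
\sum_{\mathcal C}|\Psi(\mathcal C)|\prod_{B\in\mathcal C}e^{\phi(B)}\leqslant|V|.
\]
\end{lemma}

This is their theorem with $a(B)=|B|$ and $d=\phi$, applied to the polymer $V$. Below, $ab$ stands for the unordered pair $\{a,b\}$.

\begin{lemma}[\citet{penrose1967}; see \citet{jackson2013}]\label{lem:tree}
Let $H$ range over the connected graphs and $T$ over the trees with vertex set $B$. For all complex $x_{ab}$,
\[
\Big|\sum_H\prod_{ab\in H}x_{ab}\Big|\leqslant\prod_{ab\subset B}\max(1,|1+x_{ab}|)\sum_T\prod_{ab\in T}|x_{ab}|.
\]
\end{lemma}

\section{Main Results}\label{sec:main}

As in \citet{lebeau2024}, the entries of $Z$ and $\mathsf W$ have variances $1/n_M$ and $1/n_T$, where $n_M=p+n$ and $n_T=p+n+m$. We take $y$ uniform and $\mu\sim\gN(0,\beta_M^2I_p/p)$ with $\beta_M>0$ fixed, so that $\|\mu\|\to\beta_M$.\footnote{A lower bound needs some uncertainty about $\mu$. If $\mu$ and $h$ both had constant entries, it would suffice to add up all the features.} The vector $h$ is deterministic. After multiplication by $\sqrt{n_T}$, the model reads
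\begin{equation}\label{eq:model}
X_k=\eta_kM+W_k,\qquad \eta_k=h_k\sqrt{n_T/n_M},\qquad k\in[m].
\end{equation}
The $W_k$ are independent standard Gaussian matrices. Given $y$, the rows $M_1,\dots,M_p$ of $M$ are i.i.d.\ $\gN(0,I_n+\theta\bar y\bar y^\top)$, with $\theta=\beta_M^2n_M/p=\Theta(1)$. The relevant parameter is the signal energy of one feature,
\[
\Delta^2=n\max_k\eta_k^2 .
\]
We say that the views have \textit{equal strength} if all $|h_k|$ are equal. Their signs are arbitrary.

Let $Y\in\R^{N\times n}$ be obtained by shuffling the rows of each view independently and uniformly. Its rows are
\begin{equation}\label{eq:shuffled}
Y_a=\eta_{k(a)}M_{\pi(a)}+w_a,\qquad w_a\ \text{i.i.d.}\ \gN(0,I_n),
\end{equation}
where $\pi$ restricts to an independent uniform bijection onto $[p]$ on each view. An alignment-free estimator performs identically on $X$ and on $Y$. It therefore suffices to prove lower bounds for arbitrary functions of $Y$. These functions may depend on $h$ and $\beta_M$.

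\subsection{A Statistical Lower Bound}

\begin{theorem}[Impossible Recovery]\label{thm:stat}
Fix $\varepsilon\in(0,1)$. If $\Delta^2\leqslant(2-\varepsilon)\log n$, then $I(y;Y)\leqslant n^{1-c}$. Consequently, every alignment-free estimator $\hat y$ of unit norm satisfies $\E\langle\hat y,\bar y\rangle^2\leqslant Cn^{-c}$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:stat}.
\end{proof}

The threshold does not depend on the class separation $\beta_M$. Below it, a direct argument bounds the information that $Y$ carries about $M$ by $n^{2-c}$. This is far too large to be useful, since the labels have entropy $n\log2$. The proof gains the missing factor $n$ by showing that the direction $\bar y$, although it is the spiked one, receives no more than its share of this bound.

\subsection{A Low-Degree Lower Bound}

\begin{theorem}[Failure of Low-Degree Polynomials]\label{thm:ld}
There are $c,C>0$ such that the following holds for all $D\leqslant c\,n/\max(1,\Delta^4)$. If $f$ is a polynomial of degree at most $D$ in $Y$, whose coefficients are arbitrary functions of $y_2,\dots,y_n$, then
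\[
\E[f\,y_1]^2\leqslant C\,\frac{\Delta^4}{n}\,\E[f^2].
\]
In particular, every alignment-free polynomial $F$ of degree at most $D$ satisfies $\E(F(X)-y_1y_2)^2\geqslant1-C\Delta^4/n$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:ld}.
\end{proof}

For equal strengths and $\Delta^4\leqslant n$, the Gram matrix of the unfolding attains this bound up to a constant. Indeed, $f=\sum_{j\geqslant2}y_j[X^{(2)}X^{(2)\top}]_{1j}$ has $\E[fy_1]=\Theta(n\Delta^2)$ and $\E f^2=O(n^3)$. Raising the degree from $2$ to the limit allowed by the theorem thus gains at most a constant factor in correlation.

\begin{remark}
Theorem~\ref{thm:ld} is an unconditional statement about polynomials. It bears on general algorithms only through the low-degree heuristic \citep{hopkins2018,schramm2022}, in which degree $D$ stands for time $e^{D}$ up to logarithmic factors in the exponent.
\end{remark}

\subsection{A Matrix Method that Meets Both Bounds}

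Our benchmark is the dominant right singular vector $\hat y_M$ of $M$, which is PCA without observation noise. Put $\bar c_i=c_i/(1-c_3)$ for $i=1,2$. If $\beta_M^4>\bar c_1\bar c_2$, the ratio of the second singular value of $M$ to the first converges to a limit smaller than $1$, and
\[
\langle\hat y_M,\bar y\rangle^2\longrightarrow\zeta_\infty=\frac{\beta_M^4-\bar c_1\bar c_2}{\beta_M^2(\beta_M^2+\bar c_2)}
\]
in probability \citep{baik2006,paul2007}.

\begin{theorem}[Recovery from Unordered Features]\label{thm:alg}
Assume that $\beta_M^4>\bar c_1\bar c_2$, that the views have equal strength, and that $\Delta^2\geqslant(2+\varepsilon)\log n$ for a fixed $\varepsilon>0$. Let $L=\max(1,n/\Delta^4)$. There is a randomized matrix method which, given $\Delta$, runs in time $n^{CL\log(2L)}$ and returns a unit vector $\hat y$ such that $|\langle\hat y,\hat y_M\rangle|\to1$ in probability.
\end{theorem}
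\begin{proof}
See Appendix~\ref{app:alg}.
\end{proof}

Time is counted in operations on real numbers, with a polynomial cost for each SVD. The method lists candidate directions for the rows of $M$ and keeps those with which about $m$ features are strongly correlated. It then averages the features in each group and applies an SVD to the result.

\begin{remark}
For general $h$, suppose that the $|h_k|$ are known and that a fixed positive fraction of the views satisfy $n\eta_k^2\geqslant\Delta_0^2\geqslant(2+\varepsilon)\log n$. We may discard the other views and add noise to bring these to equal strength, as in \eqref{eq:split}. This gives an alignment-free method with the guarantee of Theorem~\ref{thm:alg} for $\Delta_0$. The bounds therefore also match whenever a positive fraction of the views are nearly as strong as the strongest. We make no claim of tightness for sparse $h$.
\end{remark}

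\section{Performance Gaps in Multi-View Clustering}

We now return to the parameters of \citet{lebeau2024}. Let $\rho=\beta_T^2n_T/\sqrt{pnm}$. They show that the squared alignment of the SVD of the unfolding with $\bar y$ is asymptotically
\[
\zeta=\zeta_\infty-\frac{\beta_M^2}{\rho^2(\beta_M^2+\bar c_2)^3}
\]
when this is positive, with a phase transition on the curve $\zeta=0$. By \textit{accuracy} we mean the proportion of correct labels, up to a global sign.

\begin{theorem}[Performance of Matrix Methods]\label{thm:perf}
Assume that the views have equal strength and that $\beta_M^4>\bar c_1\bar c_2$. Fix $\varepsilon\in(0,1)$ and let
\[
\beta_\star=\sqrt{\frac{2c_3(1-c_3)}{c_2}\log n}.
\]
\begin{enumerate}
\item If $\beta_T\leqslant(1-\varepsilon)\beta_\star$, the accuracy of every alignment-free method tends to $1/2$ in probability.
\item If $\beta_T\geqslant(1+\varepsilon)\beta_\star$, a matrix method has accuracy tending to $\Phi\big(\sqrt{\zeta_\infty/(1-\zeta_\infty)}\big)$ in probability. It runs in time $\exp(O((1+\rho^{-2})\log^2n))$, and in polynomial time if $\liminf\rho>0$.
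\item If $\beta_T\geqslant1$, every alignment-free polynomial of degree at most $c/\rho^2$ has squared correlation at most $C\rho^2$ with $y_1y_2$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:perf}.
\end{proof}

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Method & Threshold for $\beta_T$ & Source\\
\midrule
Weighted mean of aligned views & $\Theta(1)$ & \citet{lebeau2024}\\
Best matrix method & $(1+o(1))\beta_\star$ & Theorems~\ref{thm:stat} and~\ref{thm:alg}\\
Matrix method, time $\exp(n^{\delta+o(1)})$ & at most $n^{(1-\delta)/4}$ & Theorem~\ref{thm:alg}\\
Matrix method, degree $n^{\delta}$ & at least $c\,n^{(1-\delta)/4}$ & Theorem~\ref{thm:ld}\\
Matrix method, polynomial time & at most $\varepsilon n^{1/4}$, any $\varepsilon>0$ & Theorem~\ref{thm:alg}\\
SVD of the unfolding & $\Theta(n^{1/4})$, at $\zeta=0$ & \citet{lebeau2024}\\
\bottomrule
\end{tabular}
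\caption{\textbf{Thresholds for multi-view clustering} with views of equal strength and $0<\delta<1$.}
\label{tab}
\end{table}

Table~\ref{tab} splits the gap found by \citet{lebeau2024} into three parts. A factor of order $\sqrt{\log n}$ is a real loss of information. The position of the curve $\zeta=0$ and the deficit $\zeta_\infty-\zeta$ are specific to the SVD, since a polynomial-time matrix method removes both. The remaining factor, of order $n^{1/4}/\sqrt{\log n}$, is computational in the low-degree sense.

All of this already happens for $h\propto(1,\dots,1)$. In that case the plain average of the views clusters at $\beta_T=\Theta(1)$. The computational difficulty is thus created by forgetting the tensor structure.

\section{Conclusion and Perspectives}

We have found the exact statistical threshold of matrix methods in the nested matrix-tensor model, and a running time that matches the low-degree lower bound up to logarithms in the exponent. Two questions remain. The first is the accuracy within the window $\beta_T=(1+o(1))\beta_\star$. The second concerns many more views than features. Our polynomial-time improvement uses $m=\Theta(p)$, and we do not know whether the curve $\zeta=0$ becomes an exact barrier for efficient matrix methods when $m$ is polynomially larger than $p$.

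\appendix

\section{Proof of Theorem \ref{thm:stat}}\label{app:stat}

\subsection{One Shuffled View}

\begin{lemma}\label{lem:oneview}
Let $b\in(0,1/2)$. Let $s_1,\dots,s_p$ be fixed vectors with $\|s_i\|^2\leqslant(2-4b)\log p$ and $|\langle s_i,s_j\rangle|\leqslant\chi$ for $i\neq j$. Let $P$ be the law of $(s_{\tau(i)}+w_i)_{i\in[p]}$, where $\tau$ is a uniform permutation and the $w_i$ are independent standard Gaussian vectors. Then
\[
\KL(P\|\sN)\leqslant p\chi+p^{1-b}+p^{1-b^2/4}\sqrt{2\log p}.
\]
\end{lemma}
\begin{proof}
Put $\lambda_{ij}=\exp(\langle s_j,s_i+w_i\rangle-\|s_j\|^2/2)$. The density $dP/d\sN$ is symmetric in the $p$ rows, so
\[
\KL(P\|\sN)=\E_w\log\E_\tau\prod_i\lambda_{i\tau(i)}.
\]
Let $x=p^{1-b}$ and $U_i=\max(1,\lambda_{ii}/x)$, and let $\mathrm{fix}(\tau)$ be the number of fixed points of $\tau$. Then
\[
\prod_i\lambda_{i\tau(i)}\leqslant\Big(\prod_iU_i\Big)\,x^{\mathrm{fix}(\tau)}\prod_{i:\tau(i)\neq i}\lambda_{i\tau(i)}.
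\]
For a fixed $\tau$, the factors of the last product are independent, with means $e^{\langle s_i,s_{\tau(i)}\rangle}\leqslant e^\chi$. Moreover $\E_\tau x^{\mathrm{fix}(\tau)}=\sum_{j=0}^p(x-1)^j/j!\leqslant e^x$. Jensen's inequality gives
\[
\KL(P\|\sN)\leqslant\sum_i\E\log U_i+p\chi+x.
\]
Finally $\log\lambda_{ii}=\|s_i\|^2/2+\|s_i\|g$ with $g\sim\gN(0,1)$. Hence $\log U_i\leqslant\sqrt{2\log p}\,(g-t)_+$ with $t=b\sqrt{(\log p)/2}$, and $\E(g-t)_+\leqslant e^{-t^2/2}=p^{-b^2/4}$.
\end{proof}

\subsection{Reduction to One Coordinate}

Let $P_y$ be the law of $Y$ given $y$, and $P_0$ its law when $\theta=0$. Then $I(y;Y)\leqslant\E\KL(P_y\|P_0)$. Since $P_0$ is invariant under rotations of $\R^n$, we may replace $\bar y$ by the last basis vector when computing this divergence.

Write $M=(M',\sigma u)$ and $Y=(Y',\xi)$, separating the last columns. Here $M'$ and $u\in\R^p$ are standard Gaussian, with $\sigma=\sigma_*:=\sqrt{1+\theta}$ under $P_y$ and $\sigma=1$ under $P_0$. The triple $(M',Y',u)$ has the same law in both cases. Let $\nu_\sigma$ be the conditional law of $\xi\in\R^N$ given this triple. By data processing and the chain rule,
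\[
\KL(P_y\|P_0)\leqslant\E\KL(\nu_{\sigma_*}\|\nu_1).
\]

The measure $\nu_\sigma$ is a mixture of the laws $\gN(\sigma b_\pi,I_N)$, where $b_\pi=(\eta_{k(a)}u_{\pi(a)})_a$ and $\pi$ follows its conditional law given $(M',Y')$. Every $b_\pi$ has norm $\ell=\|\eta\|\|u\|$. The gradient of $\psi=\log(d\nu_1/d\sN)$ is an average of the $b_\pi$, so $\psi$ is $\ell$-Lipschitz. Put $K_\sigma=\KL(\nu_\sigma\|\sN)$. Since $\int\psi\,d\nu_1=K_1\geqslant0$, Lemma~\ref{lem:T} gives
\begin{equation}\label{eq:triangle}
\KL(\nu_{\sigma_*}\|\nu_1)=K_{\sigma_*}-\int\psi\,d\nu_{\sigma_*}
\leqslant K_{\sigma_*}+\int\psi\,d(\nu_1-\nu_{\sigma_*})
\leqslant K_{\sigma_*}+\ell\big(\sqrt{2K_{\sigma_*}}+\sqrt{2K_1}\big).
\end{equation}

\subsection{Replicating the Last Coordinate}

We show that $\E K_\sigma\leqslant Cn^{1-c}$ for $\sigma\in\{1,\sigma_*\}$. Choose a constant $\alpha>0$ such that $(2-\varepsilon)(1+\alpha\sigma_*^2)\leqslant2-3\varepsilon/4$, and put $r=\lceil\alpha n\rceil$. Let $\tilde M=(M',\sigma u^1,\dots,\sigma u^r)$, where the $u^j$ are independent copies of $u$. Let $\tilde Y=(Y',\xi^1,\dots,\xi^r)$ be generated from $\tilde M$ by \eqref{eq:shuffled}, with a single $\pi$. The chain rule gives
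\[
\E\KL\big(\mathrm{law}(\tilde Y\mid\tilde M)\,\|\,\sN\big)\geqslant\sum_{j=1}^r\E\KL\big(\mathrm{law}(\xi^j\mid\tilde M,Y',\xi^1,\dots,\xi^{j-1})\,\|\,\sN\big)\geqslant r\,\E K_\sigma .
\]
For the last step, convexity shows that the $j$-th term can only decrease if we condition on $(M',Y',u^j)$ alone, and it then equals $\E K_\sigma$.

Given $\tilde M$, the $m$ views are independent. The left side is therefore the expectation of a sum of $m$ divergences of the kind in Lemma~\ref{lem:oneview}, with $s_i=\eta_k\tilde M_i$. By \eqref{eq:orth} and the choice of $\alpha$, with probability at least $1-n^{-10}$ the lemma applies to all views with $b=\varepsilon/8$ and $\chi=C(\log n)^{3/2}/\sqrt n$. On the complementary event, convexity bounds the sum by $\frac12\|\eta\|^2\|\tilde M\|_F^2$, which contributes $o(1)$ by Cauchy--Schwarz. Thus $r\,\E K_\sigma\leqslant Cn^{2-c}$, as required.

\subsection{Conclusion}

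We have $\E\ell^2=p\|\eta\|^2=O(n\log n)$. Taking expectations in \eqref{eq:triangle} and using Cauchy--Schwarz gives $I(y;Y)\leqslant n^{1-c}$ with a smaller $c$.

For a fixed unit vector $v$, the variable $\langle v,y\rangle$ is $1$-sub-Gaussian, so $\E e^{\langle v,y\rangle^2/4}\leqslant\sqrt2$. Apply the Donsker--Varadhan inequality to the joint law of $(\hat y(Y),y)$ and the product of its marginals. It gives $\frac n4\E\langle\hat y,\bar y\rangle^2\leqslant I(y;Y)+\log\sqrt2$. \qed

\section{Proof of Theorem \ref{thm:ld}}\label{app:ld}

\subsection{Cumulants of the Alignment}

Let $A_{ab}=\one\{\pi(a)=\pi(b)\}$. Let $\kappa_t$ be the tensor of order $2t$ whose entry $(a_1,b_1,\dots,a_t,b_t)$ is the joint cumulant of $A_{a_1b_1},\dots,A_{a_tb_t}$. Put $c_0=1/300$.

\begin{proposition}\label{prop:cum}
If $1\leqslant t\leqslant c_0p/2$, then $\|\kappa_t\|_F^2\leqslant C^tp^2(2t)!$.
\end{proposition}

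\begin{proof}
For $t=1$ we have $\|\kappa_1\|_F^2\leqslant N+N^2/p^2\leqslant Cp^2$. Let $t\geqslant2$. If $a$ and $b$ lie in the same view, then $A_{ab}$ is constant. So an entry vanishes unless $k(a_l)\neq k(b_l)$ for all $l$.

Fix such an entry $\kappa$. Its pairs form a loopless multigraph on a set $V$ of $v\leqslant2t$ features, with edge multiplicities $G_{ab}$ and degrees $d_a\geqslant1$. Let $v_k$ be the number of elements of $V$ in view $k$, and put $\lambda_a=\sqrt{v\,v_{k(a)}}$. Note that $\max(\sqrt v,v_{k(a)})\leqslant\lambda_a\leqslant v$. We first prove
\begin{equation}\label{eq:entry}
|\kappa|\leqslant v\,(c_0p)^{1-v}\prod_{a\in V}\lambda_a\,d_a^{d_a/2}.
\end{equation}

\paragraph{Polymer representation.}
Attach a complex variable $z_{ab}$ to each pair with $G_{ab}>0$. Put $x_{ab}=e^{z_{ab}}-1$ for these pairs, $x_{ab}=-1$ for pairs within one view, and $x_{ab}=0$ otherwise. The restriction of $\pi$ to $V$ is distributed as a uniform map $\tau:V\to[p]$ conditioned to be injective on each view. Hence $\E\exp(\sum z_{ab}A_{ab})=\Xi(z)/\Xi(0)$, where
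\[
\Xi(z)=\E_\tau\prod_{ab\subset V}\big(1+x_{ab}\one\{\tau(a)=\tau(b)\}\big).
\]
Thus $\kappa$ is the derivative of $\log\Xi$ at $0$, of order $G_{ab}$ in each $z_{ab}$. Expand the product over graphs on $V$ and split each graph into connected components. This shows that $\Xi$ is the partition function of Section~\ref{sec:tools} with weights
\[
w(B)=p^{1-|B|}\sum_{H\text{ connected on }B}\ \prod_{ab\in H}x_{ab}.
\]

Restrict $z$ to the polydisc $|z_{ab}|\leqslant r_{ab}:=G_{ab}/\sqrt{d_ad_b}$. The matrix $(r_{ab})$ is symmetric and similar to a stochastic matrix, so its operator norm is $1$. It follows that
\[
r_{ab}\leqslant1,\qquad\sum_br_{ab}\leqslant\sqrt v,\qquad\sum_{ab\subset B}r_{ab}\leqslant|B|/2 .
\]
Let $\omega_{ab}=1$ for distinct $a,b$ in the same view, and $\omega_{ab}=2r_{ab}$ otherwise. Then $|x_{ab}|\leqslant\omega_{ab}$ and $|1+x_{ab}|\leqslant e^{r_{ab}}$. By Lemma~\ref{lem:tree},
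\[
|w(B)|\leqslant\bar w(B):=p^{1-|B|}e^{|B|/2}\sum_{T\text{ tree on }B}\ \prod_{ab\in T}\omega_{ab}.
\]

\paragraph{Convergence.}
Put $R_a=c_0p/\lambda_a$, which is at least $1$ because $v\leqslant c_0p$. Define $\phi(B)\geqslant0$ by
\[
e^{\phi(B)}=\prod_{a\in B}R_a\Big/\min_{a\in B}R_a .
\]
Root a tree $T$ on $B$ at a minimizer of $R_a$, and assign every other vertex to the edge leading to its parent. This gives $e^{\phi(B)}\leqslant\prod_{ab\in T}\max(R_a,R_b)$. The weights $\tilde\omega_{ab}=\omega_{ab}\max(R_a,R_b)/p$ satisfy
\[
\sum_b\tilde\omega_{ab}\leqslant\frac{c_0}{\sqrt v}\sum_b2r_{ab}+\frac{c_0v_{k(a)}}{\lambda_a}\leqslant3c_0 .
\]
Consider the sum of $\prod_T\tilde\omega$ over all trees with $j$ vertices in $V$ that contain a given vertex. Number the other vertices in all $(j-1)!$ ways, use Cayley's formula, and sum out leaves one at a time. The sum is then at most $\frac{j^{j-2}}{(j-1)!}(3c_0)^{j-1}\leqslant(3ec_0)^{j-1}$. Therefore
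\[
\sum_{B\ni a}\bar w(B)e^{|B|+\phi(B)}\leqslant\sum_{j\geqslant2}e^{3j/2}(3ec_0)^{j-1}<1,
\]
and Lemma~\ref{lem:KP} applies on the whole polydisc.

\paragraph{Extracting the cumulant.}
If a cluster misses a vertex $a$, its term $\Psi(\mathcal C)$ does not depend on the variables $z_{ab}$, so it does not contribute to $\kappa$. If a cluster covers $V$, order its polymers so that each one after the first meets an earlier one. For the first, $e^{\phi(B)}\geqslant(c_0p)^{-1}\prod_{a\in B}R_a$. Each later polymer contains an old vertex and all $R_a\geqslant1$, so $e^{\phi(B)}$ is at least the product of $R_a$ over its new vertices. Hence $\prod_{B\in\mathcal C}e^{\phi(B)}\geqslant(c_0p)^{v-1}/\prod_a\lambda_a$, and Lemma~\ref{lem:KP} gives
\[
\sum_{\mathcal C\text{ covering }V}|\Psi(\mathcal C)|\leqslant v\,(c_0p)^{1-v}\prod_a\lambda_a .
\]
By Cauchy's estimate, $|\kappa|$ is at most this bound times
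\[
\prod_{ab:\,G_{ab}>0}\frac{G_{ab}!}{r_{ab}^{G_{ab}}}\leqslant\prod_{ab}(d_ad_b)^{G_{ab}/2}=\prod_ad_a^{d_a/2}.
\]
This proves \eqref{eq:entry}.

\paragraph{Summing the squares.}
Given $V$, there are at most $2^{2t}$ degree sequences. Each comes from at most $(2t)!/\prod_ad_a!$ entries, and $\prod_ad_a^{d_a}/d_a!\leqslant e^{2t}$. Moreover,
\[
\sum_{|V|=v}\prod_{a\in V}\lambda_a^2=\sum_{v_1+\dots+v_m=v}\prod_k\binom p{v_k}(vv_k)^{v_k}\leqslant\binom{m+v-1}{v}(epv)^v\leqslant\big(e^2p(m+v)\big)^v .
\]
Since $m+v=O(p)$, we conclude that
\[
\|\kappa_t\|_F^2\leqslant(2t)!\,(2e)^{2t}(c_0p)^2\sum_{v=2}^{2t}v^2\Big(\frac{e^2(m+v)}{c_0^2\,p}\Big)^v\leqslant C^tp^2(2t)!.\qedhere
\]
\end{proof}

\subsection{Interpolating between the Two Labels}

Condition on $y_2,\dots,y_n$, so that $f$ is a fixed polynomial. The rows of $M$ have covariance $\Sigma_{\pm1}$ when $y_1=\pm1$. Their precision matrix is $I-\vartheta\bar y\bar y^\top$, with $\vartheta=\theta/(1+\theta)$. For $s\in[-1,1]$ define
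\[
\Sigma_s^{-1}=\tfrac{1+s}2\Sigma_1^{-1}+\tfrac{1-s}2\Sigma_{-1}^{-1}.
\]
Let $q_s$ be the density of a matrix with $p$ i.i.d.\ rows $\gN(0,\Sigma_s)$, and let $\E_s$ refer to \eqref{eq:shuffled} with $M\sim q_s$. A dot denotes a derivative in $s$.

Take an orthonormal basis that begins with $(1,0,\dots,0)$ and $(0,y_2,\dots,y_n)/\sqrt{n-1}$. In this basis $\Sigma_s^{-1}$ is the identity, except for the block
\[
\begin{pmatrix}1-\vartheta/n&-s\vartheta\sqrt{n-1}/n\\-s\vartheta\sqrt{n-1}/n&1-\vartheta(n-1)/n\end{pmatrix}.
\]
We have $\|\Sigma_s\|\leqslant1+\theta$. Since $\dot\Sigma_s=-\Sigma_s\frac{d\Sigma_s^{-1}}{ds}\Sigma_s$, we also have $\|\dot\Sigma_s\|_F^2\leqslant C/n$. The determinant of the block is $1-\vartheta+\vartheta^2(1-s^2)(n-1)/n^2\leqslant(1-\vartheta)(1+\theta/n)$. Consequently
\[
q_s=\Big(\frac{\det\Sigma_s^{-1}}{1-\vartheta}\Big)^{p/2}q_1^{(1+s)/2}q_{-1}^{(1-s)/2}\leqslant e^{\theta p/(2n)}(q_1+q_{-1}).
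\]
We obtain
\begin{equation}\label{eq:interp}
\E_sf^2\leqslant C\,\E f^2,\qquad|\E[fy_1]|=\tfrac12|\E_1f-\E_{-1}f|\leqslant\sup_s\Big|\frac d{ds}\E_sf\Big| .
\end{equation}

\subsection{Reduction to Cumulants}

Write $Y=S+W$, where $S_a=\eta_{k(a)}M_{\pi(a)}$. For $\xi\in\R^{N\times n}$ with rows $\xi_a$, integrating over $M$ gives
\[
\Lambda_s(\xi):=\log\E_se^{\langle\xi,S\rangle}=\log\E_\pi\exp\Big(\frac12\sum_{a,b}A_{ab}\,\eta_{k(a)}\eta_{k(b)}\,\xi_a^\top\Sigma_s\xi_b\Big).
\]
Let $\dot\Lambda_s(\xi)=\sum_\alpha u_\alpha\xi^\alpha$ be the Taylor expansion at $0$, indexed by multi-indices. We have $\frac d{ds}\E_se^{\langle\xi,Y\rangle}=\dot\Lambda_s(\xi)\,\E_se^{\langle\xi,Y\rangle}$. Comparing coefficients yields, for monomials and then by linearity for $f$,
\[
\frac d{ds}\E_sf=\sum_{|\alpha|\leqslant D}u_\alpha\,\E_s[\partial^\alpha f].
\]
The Hermite expansion in $W$, followed by Jensen's inequality in $S$, gives
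\[
\E_sf^2=\E_s\sum_\alpha\frac{(\E_W\partial^\alpha f(S+W))^2}{\alpha!}\geqslant\sum_\alpha\frac{(\E_s\partial^\alpha f)^2}{\alpha!}.
\]
The function $\dot\Lambda_s$ is even and vanishes at $0$. By Cauchy--Schwarz,
\begin{equation}\label{eq:fisher}
\Big|\frac d{ds}\E_sf\Big|^2\leqslant\E_s[f^2]\sum_{1\leqslant t\leqslant D/2}J_t,\qquad J_t=\sum_{|\alpha|=2t}\alpha!\,u_\alpha^2 .
\end{equation}

\subsection{Conclusion}

Let $\kappa_t^\eta$ be $\kappa_t$ with each entry multiplied by $\prod_l\eta_{k(a_l)}\eta_{k(b_l)}$, and let $Q=\dot\Sigma_s\otimes\Sigma_s^{\otimes(t-1)}$. Both are tensors of order $2t$, on $\R^N$ and on $\R^n$ respectively. Cumulants are symmetric in their arguments, so the part of degree $2t$ of $\dot\Lambda_s$ is
\[
\frac t{2^tt!}\sum_{\mathbf a\in[N]^{2t},\ \mathbf j\in[n]^{2t}}\kappa_t^\eta(\mathbf a)\,Q(\mathbf j)\prod_{l=1}^{2t}\xi_{\mathbf a_l\mathbf j_l}.
\]
If $\langle T,\xi^{\otimes d}\rangle=\sum_\alpha u_\alpha\xi^\alpha$ for a tensor $T$, then $\sum_\alpha\alpha!\,u_\alpha^2=d!\,\|\mathrm{Sym}\,T\|_F^2=\sum_\sigma\langle T,\sigma T\rangle$, where $\sigma$ ranges over the permutations of the $d$ modes. Hence
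\[
J_t=\Big(\frac t{2^tt!}\Big)^2\sum_\sigma\langle\kappa_t^\eta,\sigma\kappa_t^\eta\rangle\langle Q,\sigma Q\rangle\leqslant\Big(\frac t{2^tt!}\Big)^2\Big(\frac{\Delta^2}n\Big)^{2t}\|\kappa_t\|_F^2\sum_\sigma|\langle Q,\sigma Q\rangle| .
\]

The pairing $\{1,2\},\dots,\{2t-1,2t\}$ and its image under $\sigma$ together form $\ell(\sigma)$ cycles. The number $\langle Q,\sigma Q\rangle$ is a product of one trace per cycle. In total these traces contain two factors $\dot\Sigma_s$ and $2t-2$ factors $\Sigma_s$. Apart from powers of $\|\Sigma_s\|$, a trace with zero, one or two factors $\dot\Sigma_s$ is bounded in absolute value by $n$, $\sqrt n\|\dot\Sigma_s\|_F$ or $\|\dot\Sigma_s\|_F^2$ respectively. In all cases,
\[
|\langle Q,\sigma Q\rangle|\leqslant(1+\theta)^{2t}\|\dot\Sigma_s\|_F^2\,n^{\ell(\sigma)-1}\leqslant C^tn^{\ell(\sigma)-2}.
\]
Each pairing is the image of the reference pairing under $2^tt!$ permutations. Wick's formula for $g\sim\gN(0,I_n)$ thus gives
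\[
\sum_\sigma n^{\ell(\sigma)}=2^tt!\,\E\|g\|^{2t}\leqslant2^tt!\,(n+2t)^t .
\]
Take the constant $c$ of the theorem small enough that $D\leqslant\min(n,c_0p)$. Proposition~\ref{prop:cum} and $(2t)!/t!\leqslant(2t)^t$ then give
\[
J_t\leqslant\Big(C_1\,t\,\frac{\Delta^4}n\Big)^t
\]
for a constant $C_1$ that does not depend on $c$. Decrease $c$ so that $C_1t\Delta^4/n\leqslant1/2$ for all $t\leqslant D/2$. Then
\[
\sum_{t\leqslant D/2}J_t\leqslant C_1\frac{\Delta^4}n\sum_{t\geqslant1}t\,2^{1-t}=4C_1\frac{\Delta^4}n .
\]
With \eqref{eq:interp} and \eqref{eq:fisher}, this proves the bound conditionally on $y_2,\dots,y_n$. Jensen's inequality removes the conditioning. The last claim of the theorem follows by taking $f=y_2F(Y)$, since $F(Y)=F(X)$. \qed

\section{Proof of Theorem \ref{thm:alg}}\label{app:alg}

\subsection{Preparation}

The algorithm first puts the $N$ features in a uniformly random order, which makes it a matrix method. We condition on this order and stack the features as the rows of
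\[
X=\eta\,\Pi M+W\in\R^{N\times n},\qquad\eta=\Delta/\sqrt n,\qquad\Pi_{ai}=s_a\one\{\pi(a)=i\}.
\]
The signs $s_a$ and the groups $\mathcal G_i=\pi^{-1}(i)$, each of size $m$, are unknown.

We use the standard device of splitting a Gaussian observation \citep[see, e.g.,][]{brennan2018}. If $\sum_l\omega_l^2\leqslant1$, one can generate from $X$ the matrices
\begin{equation}\label{eq:split}
X^l=\omega_l\,\eta\,\Pi M+W^l,
\end{equation}
with independent standard Gaussian $W^l$. To do so, extend $(\omega_l)$ to a unit vector, take an orthogonal matrix with this first column, and apply it entrywise to $X$ together with fresh standard Gaussian matrices.

By a first use of \eqref{eq:split} we may assume $\Delta^4\leqslant n$, so that $L=n/\Delta^4$ and $\eta^2\leqslant n^{-1/2}$. We then form five copies with $\omega_1=\omega_2=\omega_3=\omega_5=\omega$ and $\omega_4^2=1-4\omega^2$, and denote their rows by $x_a^l$. Put $\Delta_4=\omega_4\Delta$. The constants $\omega>0$ and $\gamma\in(0,1/10)$ are chosen so small that
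\begin{equation}\label{eq:margin}
(1-4\gamma)^2\Delta_4^2\geqslant(2+\varepsilon/2)\log n .
\end{equation}

By Section~\ref{sec:tools}, with probability tending to one,
\begin{equation}\label{eq:good}
\|M\|\leqslant C\sqrt n,\qquad\max_{i,j}|\langle M_i,M_j\rangle-n\one_{i=j}|\leqslant C\sqrt{n\log n}.
\end{equation}
In the next two steps we fix such an $M$ and put $u_i=M_i/\|M_i\|$.

\subsection{Listing Candidate Directions}

Say that a list of unit vectors \textit{finds} $i$ if it contains some $v$ with $|\langle v,u_i\rangle|\geqslant1-\gamma$.

\begin{lemma}\label{lem:list}
From $X^1,X^2,X^3$ one can build, in time $n^{CL\log(2L)}$, a list of at most $e^{Cn}$ unit vectors that finds all but $o_P(p)$ indices.
\end{lemma}
\begin{proof}
Let $r=\lceil KL\log(2L)\rceil$, where the constant $K\geqslant1$ is fixed below. If $r\log n\geqslant n$, take a $\gamma$-net of the unit sphere. Such a net, of size $e^{O(n)}$, is obtained in time $e^{O(n)}$ by normalizing the nonzero points of $\frac\gamma{\sqrt n}\mathbb Z^n$ of norm at most $2$. It finds every index.

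Now suppose $r\log n<n$, so that $r\leqslant m$. Since $\log(2L)\leqslant\log n$, we have $K\log^2(2L)\leqslant\Delta^4$, and thus
\[
r\eta^2\leqslant K\log(2L)/\Delta^2+1\leqslant2\sqrt K.
\]
Put $\tau_1^2=\omega^4\sqrt K\log(2L)/16$. For every set $R$ of $r$ features and every choice of signs $(s'_a)_{a\in R}$, compute
\[
g=\frac1{\sqrt r}\sum_{a\in R}s'_ax_a^1,\qquad S=\{a:|\langle x_a^2,g\rangle|\geqslant\tau_1\|g\|\},\qquad\Gamma=\sum_{a\in S}\big(x_a^3(x_a^3)^\top-I\big).
\]
Add a unit eigenvector for the largest eigenvalue of $\Gamma$ to the list. There are at most $(2N)^r\leqslant n^{Cr}\leqslant e^{Cn}$ choices.

Fix $i$, a subset $R\subset\mathcal G_i$, and the true signs $s'_a=s_a$. Then $g=\sqrt r\,\omega\eta M_i+w$ with $w\sim\gN(0,I_n)$. Put $q_j=\omega\eta\langle M_j,g\rangle/\|g\|$. By \eqref{eq:good}, with probability $1-o(1)$,
\[
\|g\|^2=(1+o(1))\,n(1+r\omega^2\eta^2),\qquad\langle M_i,g\rangle=(1+o(1))\sqrt r\,\omega\eta n,
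\]
and $\max_{j\neq i}|\langle M_j,g\rangle|=O(\sqrt{n\log n})$. On this event, using $\eta^4n=1/L$,
\[
q_i^2=(1+o(1))\frac{\omega^4r/L}{1+r\omega^2\eta^2}\geqslant4\tau_1^2,\qquad\max_{j\neq i}|q_j|=O(\eta\sqrt{\log n})\leqslant1 .
\]

Given $\delta\in(0,1/2)$, choose $K$ so large that $\tau_1\geqslant2$ and $2e^{-\tau_1^2/8}\leqslant\delta^2/L$ for all $L\geqslant1$. Conditionally on $g$, the features enter $S$ independently. Those of $\mathcal G_i$ do so with probability at least $3/4$, and the others with probability at most $\delta^2/L$. Let $n_j=|S\cap\mathcal G_j|$. By Hoeffding's and Chernoff's inequalities, with probability $1-o(1)$,
\[
n_i\geqslant m/2,\qquad\max_{j\neq i}n_j\leqslant\delta m,\qquad|S|\leqslant m+2\delta^2N/L .
\]

The noise $W^3$ is independent of $S$. Let $H$ be the $p\times n$ matrix with rows $\sum_{a\in S\cap\mathcal G_j}s_aw_a^3$. Given $S$, these rows are independent with laws $\gN(0,n_jI)$, so $\|H\|\leqslant C\sqrt{mn}$ with probability $1-o(1)$. We have
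\[
\Gamma=\omega^2\eta^2\sum_jn_jM_jM_j^\top+\omega\eta(M^\top H+H^\top M)+\sum_{a\in S}\big(w_a^3(w_a^3)^\top-I\big).
\]
Therefore, with probability $1-o(1)$,
\[
\|\Gamma-\omega^2\eta^2n_iM_iM_i^\top\|\leqslant\eta^2\delta m\|M\|^2+2\eta\|M\|\|H\|+C(\sqrt{|S|n}+n)\leqslant C(\delta n\Delta^2+n\Delta).
\]
The rank-one term has norm at least $cn\Delta^2$. Neither this $c$ nor this $C$ depends on $\delta$ or $K$, and $\Delta\to\infty$. For $\delta$ small enough, the Davis--Kahan theorem shows that the list finds $i$. The failure probability is $o(1)$ uniformly in $i$, and Markov's inequality concludes.
\end{proof}

\subsection{Rebuilding the Groups}

Condition on the list, which is independent of $W^4$. For each $v$ in it, compute
\[
S(v)=\{a:|\langle x_a^4,v\rangle|\geqslant\tau\},\qquad\tau=(1-2\gamma)\Delta_4\geqslant\tfrac45\Delta_4 .
\]
For the analysis, let $i(v)$ maximize $|\langle u_i,v\rangle|$. Call $a\in S(v)$ \textit{faulty} if $a\notin\mathcal G_{i(v)}$, or if $\langle x_a^4,v\rangle$ and $s_a\langle u_{i(v)},v\rangle$ do not have the same sign.

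By \eqref{eq:good}, $2\langle u_j,v\rangle^2\leqslant\langle u_j,v\rangle^2+\langle u_{i(v)},v\rangle^2\leqslant1+o(1)$ for $j\neq i(v)$, and $\sum_j\langle u_j,v\rangle^2\leqslant C$. So for $a\in\mathcal G_j$ with $j\neq i(v)$, the mean of $\langle x_a^4,v\rangle$ is at most $\frac34\Delta_4$ in absolute value. For all but $C$ values of $j$, it is at most $2\gamma\Delta_4$. By \eqref{eq:margin}, the expected number of faulty features is at most
\[
m\Big(Ce^{-\Delta_4^2/800}+2p\,e^{-(1-4\gamma)^2\Delta_4^2/2}+2e^{-\tau^2/2}\Big)\leqslant mn^{-c}.
\]
If moreover $|\langle v,u_i\rangle|\geqslant1-\gamma$, then $i(v)=i$ and $\E|\mathcal G_i\setminus S(v)|\leqslant me^{-\gamma^2\Delta_4^2/3}\leqslant mn^{-c}$.

Both counts are sums of independent Bernoulli variables. Let $\delta_n=(\log n)^{-1/2}$. Each count exceeds $\delta_nm$ with probability at most $(en^{-c}/\delta_n)^{\delta_nm}\leqslant e^{-cn\sqrt{\log n}}$. A union bound over the $e^{Cn}$ candidates shows that none does, with probability $1-o(1)$. We work on this event.

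The algorithm accepts $v$ if $|S(v)|\geqslant(1-\delta_n)m$. An accepted set contains at least $(1-2\delta_n)m$ members of $\mathcal G_{i(v)}$. Two accepted sets thus share at least $(1-4\delta_n)m$ features if they have the same index $i(v)$, and at most $2\delta_nm$ otherwise. The algorithm scans them and keeps a set if it shares fewer than $m/2$ features with each set already kept. It keeps at most one set per index, and exactly one for each index found by the list.

Form a matrix $\hat\Pi$ with one column per kept $v$. Its entry in row $a$ is $\sign\langle x_a^4,v\rangle$ if $a$ belongs to $S(v)$ and to no other kept set, and $0$ otherwise. The output $\hat y$ is the dominant right singular vector of
\[
\hat M=\frac1{\omega\eta m}\hat\Pi^\top X^5 .
\]

The output does not change if we permute the columns of $\hat\Pi$, change their signs, or add zero columns. We may thus assume that $\hat\Pi$ has $p$ columns, that $v$ gives column $i(v)$, and that $\langle u_{i(v)},v\rangle>0$. A feature in two kept sets is faulty in at least one. So row $a$ of $\hat\Pi$ equals row $a$ of $\Pi$, unless the group of $a$ has no kept set, or that set misses $a$, or $a$ is faulty in some kept set. The set $\mathcal B$ of such rows has size $o_P(N)$. Finally, the columns of $\hat\Pi$ have disjoint supports, so $\|\hat\Pi\|^2\leqslant(1+\delta_n)m$.

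\subsection{Eigenvector Alignment}

Write $\hat M=BM+E$, with $B=\hat\Pi^\top\Pi/m$ and $E=\hat\Pi^\top W^5/(\omega\eta m)$. Then $\|B\|\leqslant1+o(1)$. Since $W^5$ is independent of $\hat\Pi$, we have $\|E\|=O_P(\sqrt{mn}/(\eta m))=O_P(\sqrt n/\Delta)=o_P(\|M\|)$.

The matrix $B$ need not be close to the identity in operator norm. It suffices to control it in one direction. Let $z$ be the unit vector with $M\hat y_M=\|M\|z$. The law of $M$ is invariant under left rotations, so $z$ is uniform on the sphere up to sign, and $\sum_iz_i^4=O_P(1/p)$. By Cauchy--Schwarz,
\[
b^2:=\sum_{a\in\mathcal B}z_{\pi(a)}^2\leqslant\Big(|\mathcal B|\,m\sum_iz_i^4\Big)^{1/2}=o_P(m).
\]
This holds whatever the dependence between $\mathcal B$ and $z$. The vectors $\hat\Pi z$ and $\Pi z$ agree outside $\mathcal B$, and $\|\Pi z\|^2=m$. Hence
\[
z^\top Bz=\frac1m\langle\hat\Pi z,\Pi z\rangle\geqslant\frac{m-b^2-b\|\hat\Pi\|}m=1-o_P(1).
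\]
It follows that $\|\hat M\|\geqslant z^\top\hat M\hat y_M\geqslant(1-o_P(1))\|M\|$. On the other hand, $\|\hat M\|=\|\hat M\hat y\|\leqslant\|B\|\|M\hat y\|+\|E\|$. Thus $\|M\hat y\|\geqslant(1-o_P(1))\|M\|$. The ratio of the second singular value of $M$ to the first tends to a limit below $1$, so $|\langle\hat y,\hat y_M\rangle|\to1$ in probability. \qed

\section{Proof of Theorem \ref{thm:perf}}\label{app:perf}

For views of equal strength,
\[
\Delta^2=\frac{n\,n_T}{m\,n_M}\beta_T^2=(1+o(1))\frac{c_2}{c_3(1-c_3)}\beta_T^2,\qquad\frac{\Delta^4}n=\frac{p\,n^2}{m\,n_M^2}\,\rho^2=\Theta(\rho^2).
\]
A labelling $\sqrt n\,\hat y\in\{\pm1\}^n$ has accuracy $(1+|\langle\hat y,\bar y\rangle|)/2$. The first and third claims thus follow from Theorems~\ref{thm:stat} and~\ref{thm:ld}.

For the second, label the individuals by the signs of the vector $\hat y$ of Theorem~\ref{thm:alg}, which gives the stated running times. Choose global signs so that $\langle\hat y_M,\bar y\rangle\geqslant0$ and $\|\hat y-\hat y_M\|\to0$ in probability. We use rotational invariance as in \citet{lebeau2024}. The component of $\hat y_M$ orthogonal to $\bar y$ has a uniform direction in $\bar y^\perp$, so it is a rescaled projection of a standard Gaussian vector. By the law of large numbers, the empirical law of $(\sqrt n\,y_j[\hat y_M]_j)_{j\in[n]}$ converges in probability to $\gN(\sqrt{\zeta_\infty},1-\zeta_\infty)$. Replacing $\hat y_M$ by $\hat y$ moves this law by at most $\|\hat y-\hat y_M\|$ in Wasserstein distance. The limit has no atom at $0$, so the proportion of correct signs tends to $\Phi\big(\sqrt{\zeta_\infty/(1-\zeta_\infty)}\big)$. \qed

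\end{document}
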